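\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\law}{\overset{\mathrm{law}}{=}}
\DeclareMathOperator{\sign}{sign}

\title{Linear Separability of Adversarial Noises\\ Follows from Comparing Two Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Yu, Lu and He proved that the one-step adversarial noises of a random two-layer ReLU network, labeled like the inputs they attack, are linearly separable with exponentially high probability. We give a half-page proof of their theorem, with the same separator and with explicit constants. The separator is, up to sign, a sum over all neurons, and has length about $1$. This sum differs from the input gradient by the sum over the inactive neurons, which has length about $1/\sqrt2$. The Cauchy--Schwarz inequality finishes the argument, and the two lengths are found with a known sign symmetry and one Chernoff bound. We also recover the separability of adversarial examples and the result for the neural tangent kernel regime, and we prove separability for signed noises at initialization.
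\end{abstract}

\section{Introduction}

A small change of the input can alter the prediction of a neural network, and one gradient step on the loss $\ell$ is often enough to find such a change \cite{GSS}:
\[
x^{adv}=x+\eta\,\nabla_x\ell(x,y).
\]
Zhang, Yu, Lu and He \cite{ZYLH} studied the noises $\nabla_x\ell(x_i,y_i)$ of a whole dataset of $n$ points. Their main theorem concerns a random two-layer ReLU network of width $m$ on $\R^d$. It says that one explicit hyperplane sorts these noises by their labels, except with probability $O(n(e^{-c_1d}+e^{-c_2m}))$.

Their proof estimates the inner product of the separator with the input gradient. Since the activation pattern depends on the weights, they first apply a Gaussian conditioning lemma, and bound the resulting error term with two more lemmas. They split what remains into a square, controlled by binomial and $\chi^2$ tails, and a cross term, controlled by Bernstein's inequality for products of Gaussians. This leads to the question
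\begin{center}
\emph{``Can we find the sign of this inner product without expanding it?''}
\end{center}
We can, because a vector $u$ has positive inner product with every vector at distance less than $\norm u$ from it. Only two lengths have to be estimated, and the square of each is distributed as a product of two averages of i.i.d.\ scalars. The paper contains the following results.
\begin{itemize}
\item We prove the main theorem of \cite{ZYLH} for all $n,m,d$, with no Gaussian conditioning lemma and no cross term (Theorem~\ref{thm:init}).
\item We deduce its two companions, for adversarial examples and for the neural tangent kernel (NTK) regime. The latter needs one additional lemma.
\item We treat the signed noises of the $\ell_\infty$ attack at initialization, an extension proposed in \cite{ZYLH}.
\end{itemize}

\subsection{Related work}

The theorem, the separator and the two companion statements are due to \cite{ZYLH}, whose proof is the only earlier one we know. We refer throughout to its arXiv version of June 2022. Bubeck et al.\ \cite{BCGT} had pointed to the same direction as a universal adversarial perturbation for random two-layer networks.

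The symmetry we use is not new. Hanin and Nica \cite[Proposition~2]{HN} and Bartlett, Bubeck and Cherapanamjeri \cite[Lemma~2.1]{BBC} flip signs of weights to replace ReLU gates by independent bits, and both use this to estimate norms of gradients. We reprove the case we need. Inserted into the proof of \cite{ZYLH}, the symmetry would remove the conditioning step but leave the analysis of the square and the cross term. Our observation is that a norm estimate for the \emph{inactive} neurons replaces that analysis as well.

Wang et al.\ \cite{WUMA} study the stability of input gradients under lazy training, for a different neighborhood of the initialization. In the NTK section we borrow from \cite{BCGT,WUMA,ZYLH} the plan of isolating the gates that change and projecting away from the input.

\section{Problem Setup and Notations}

The network is
\[
f(x)=a^\top\sigma(Wx)=\sum_{j=1}^m a_j\,\sigma(\ip{w_j,x}),\qquad \sigma(t)=\max(t,0).
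\]
The rows $w_j\sim\N(0,I_d/d)$ of $W$ and the entries $a_j\sim\N(0,1/m)$ of $a$ are all independent. The data $(x_i,y_i)\in\R^d\times\{\pm1\}$, $i\in[n]$, are fixed, with $x_i\ne0$. (The proof in \cite{ZYLH} takes $\norm{x_i}=\sqrt d$.) Let $D_x$ be the diagonal matrix of the gates $\mathbf 1\{\ip{w_j,x}>0\}$, so that the input gradient is $\nabla f(x)=W^\top D_xa$.

With $s(t)=1/(1+e^{-t})$, the loss is $-\log s(yf(x))$. Its input gradient at the $i$-th data point is the adversarial noise
\begin{equation}\label{eq:noise}
r_i=-\kappa_i\,y_i\,\nabla f(x_i),\qquad \kappa_i=1-s(y_if(x_i))>0 .
\end{equation}

\begin{definition}
A vector $v$ \emph{separates} the labeled set $\{(z_i,y_i)\}_{i\in[n]}$ if $\ip{v,y_iz_i}>0$ for every $i$.
\end{definition}

\noindent\textbf{Notations.} We write $\norm\cdot$ for the Euclidean norm, $\norm\cdot_2$ for the spectral norm, and $\law$ for equality in distribution. The letters $C,c$ denote positive absolute constants, which may differ between statements. Throughout,
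\[
u=W^\top a=\sum_{j=1}^m a_jw_j .
\]

\section{A Short Proof of Linear Separability}

We first prove the main theorem, which concerns the network at initialization. We then allow the weights to move.

\subsection{Linear Separability at Initialization}

The following is Theorem~3.1 of \cite{ZYLH}, with explicit constants.

\begin{theorem}\label{thm:init}
With probability at least $1-(n+1)(e^{-d/800}+e^{-m/800})$, the vector $v=-W^\top a$ separates $\{(r_i,y_i)\}_{i\in[n]}$, and moreover $\ip{u,\nabla f(x_i)}>1/16$ for every $i$.
\end{theorem}

By \eqref{eq:noise} we have $\ip{v,y_ir_i}=\kappa_i\ip{u,\nabla f(x_i)}$, so the second assertion implies the first.

\begin{proof}
\emph{Step 1: two lengths suffice.} For every $g\in\R^d$, Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
\ip{u,g}=\norm u^2-\ip{u,u-g}\ge\norm u\,\big(\norm u-\norm{u-g}\big).
\end{equation}
Since $0.9\cdot0.08>1/16$, it is enough to show that, with the stated probability,
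\begin{equation}\label{eq:lengths}
\norm u\ge0.9\qquad\text{and}\qquad\norm{u-\nabla f(x_i)}\le0.82\quad\text{for all }i.
\end{equation}

\emph{Step 2: the gates are fair bits.} Fix $x\neq0$. Then $u-\nabla f(x)=\sum_jb_ja_jw_j$, where $b_j=\mathbf 1\{\ip{w_j,x}\le0\}$. The map $(a_j,w_j)\mapsto(-a_j,-w_j)$ preserves the law of the $j$-th neuron, fixes the product $a_jw_j$, and almost surely turns $b_j$ into $1-b_j$. Hence $b_j$ is a fair bit independent of $a_jw_j$. The neurons are independent, so
\begin{equation}\label{eq:law}
\big(u,\;u-\nabla f(x)\big)\law\Big(\sum_ja_jw_j,\;\sum_j\xi_ja_jw_j\Big),
\end{equation}
where $\xi_1,\dots,\xi_m$ are i.i.d.\ fair bits independent of $(a,W)$.

\emph{Step 3: the lengths.} For fixed $t\in\R^m$ we have $\sum_jt_jw_j\sim\N(0,\norm t^2I_d/d)$. Applying this for each value of $(a,\xi)$ gives
\[
\norm u^2\law Z\sum_ja_j^2,\qquad\norm{u-\nabla f(x)}^2\law Z\sum_j\xi_ja_j^2,
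\]
where $Z\sim\chi^2_d/d$ is independent of $(a,\xi)$. The factors $Z$, $\sum_ja_j^2$ and $\sum_j\xi_ja_j^2$ have means $1$, $1$ and $1/2$. Each is an average covered by the following standard Chernoff bound, whose four-line proof is in Appendix~\ref{app:chernoff}.

\begin{lemma}\label{lem:chernoff}
Let $\bar Y$ be the average of $k$ independent copies of $Y=\xi G^2$, where $G\sim\N(0,1)$ and $\xi$ takes values in $\{0,1\}$. Each of the events $\bar Y\ge\E Y+0.1$ and $\bar Y\le\E Y-0.1$ has probability at most $e^{-k/800}$.
\end{lemma}

Therefore each of the $n+1$ inequalities
\[
\norm u^2\ge0.9\cdot0.9,\qquad\norm{u-\nabla f(x_i)}^2\le1.1\cdot0.6\quad(i\in[n])
\]
fails with probability at most $e^{-d/800}+e^{-m/800}$. As $0.66<0.82^2$, a union bound gives \eqref{eq:lengths}.
\end{proof}

The rest of the paper concerns consequences and extensions. As in \cite{ZYLH}, projecting the separator away from the data lets it separate the adversarial examples themselves.

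\begin{corollary}
Let $d>n$ and $\eta>0$, and let $\Pi$ be the orthogonal projection onto $\{x_1,\dots,x_n\}^\perp$. With probability at least $1-(n+1)(e^{-(d-n)/800}+e^{-m/800})$, the vector $-\Pi u$ separates $\{(x_i+\eta r_i,y_i)\}_{i\in[n]}$.
\end{corollary}

\begin{proof}
We have $\ip{-\Pi u,\,y_i(x_i+\eta r_i)}=\eta\kappa_i\ip{\Pi u,\Pi\nabla f(x_i)}$. Let $k\ge d-n$ be the rank of $\Pi$, and apply $\sqrt{d/k}\,\Pi$ to all vectors in \eqref{eq:law}. In orthonormal coordinates on the range of $\Pi$, the vectors $\sqrt{d/k}\,\Pi w_j$ have law $\N(0,I_k/k)$. So Steps 1 and 3 apply with $k$ in place of $d$.
\end{proof}

\subsection{Linear Separability in the NTK Regime}

Theorem~3.6 of \cite{ZYLH} concerns networks of width $m\ge\mathrm{poly}(n)\cdot d$ whose trained weights satisfy
\begin{equation}\label{eq:ball}
\norm{W^*-W}_2\le1/\sqrt m,\qquad\norm{a^*-a}\le1/\sqrt m .
\end{equation}
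We need only $m\ge d$, and we cover all such weights at once, however they were found. A star marks the gates, gradients and noises of the network with weights $(W^*,a^*)$.

\begin{theorem}\label{thm:ntk}
Let $m\ge d$. With probability at least $1-Cne^{-cd}$, the vector $v=-W^\top a$ separates $\{(r_i^*,y_i)\}_{i\in[n]}$ for every $(W^*,a^*)$ satisfying \eqref{eq:ball}.
\end{theorem}

The two lengths in \eqref{eq:lengths} are at least $0.08$ apart, so it suffices to show that each gradient moves by less than this.

\begin{proof}
Fix $x=x_i$. The gradients do not change under positive scaling of $x$, so assume $\norm x=\sqrt d$. Then $h=Wx\sim\N(0,I_m)$, and almost surely no $h_j$ vanishes. Let $S$ be the set of indices at which $D_x^*$ and $D_x$ differ. For $j\in S$ we have $|h_j|\le|\ip{w_j^*-w_j,x}|$, and so
\begin{equation}\label{eq:budget}
\sum_{j\in S}h_j^2\le d/m .
\end{equation}
With $V_S=\sum_{j\in S}\sign(h_j)a_jw_j=W^\top(D_x-D_x^*)a$, we can write
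\begin{equation}\label{eq:split}
\nabla f^*(x)-\nabla f(x)=(W^*-W)^\top D_x^*a^*+W^\top D_x^*(a^*-a)-V_S .
\end{equation}

The spectral norm of a standard Gaussian $m\times d$ matrix exceeds $\sqrt m+\sqrt d+t$ with probability at most $2e^{-t^2/2}$, for $t\ge0$ \cite[Corollary~5.35]{V}. Take $t=\sqrt m$ and use Lemma~\ref{lem:chernoff} for $\norm a^2$. Outside an event of probability $3e^{-m/800}$, we get $\norm W_2\le3\sqrt{m/d}$ and $\norm a\le2$. The first two terms of \eqref{eq:split} then have norms at most $3/\sqrt m$ and $3/\sqrt d$. By \eqref{eq:budget} and Cauchy--Schwarz, the component of $V_S$ along $x$ has length
\[
\frac1{\sqrt d}\Big|\sum_{j\in S}a_j|h_j|\Big|\le\frac2{\sqrt m}.
\]
Let $\Pi_x$ be the orthogonal projection onto $x^\perp$. The remaining component is bounded by the next lemma, proved in Appendix~\ref{app:flips}.

\begin{lemma}\label{lem:flips}
Let $m\ge d$. With probability at least $1-Ce^{-c\sqrt{md}}$, every $S\subseteq[m]$ satisfying \eqref{eq:budget} has $\norm{\Pi_xV_S}\le0.01$.
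\end{lemma}

Thus, with probability at least $1-Ce^{-c\sqrt{md}}$, all weights satisfying \eqref{eq:ball} obey
\begin{equation}\label{eq:move}
\norm{\nabla f^*(x)-\nabla f(x)}\le8/\sqrt d+0.01 .
\end{equation}
We may assume $d\ge10^5$, because for smaller $d$ the theorem is vacuous once $C$ is large. The right side of \eqref{eq:move} is then below $0.04$. Since $m\ge d$, with probability at least $1-Cne^{-cd}$ both \eqref{eq:lengths} and \eqref{eq:move} hold for all $x_i$. In that case $\norm{u-\nabla f^*(x_i)}\le0.86$, and \eqref{eq:cs} gives $\ip{u,\nabla f^*(x_i)}\ge0.9\cdot0.04>0$.
\end{proof}

\begin{remark}
The failure probability in \cite[Theorem~3.6]{ZYLH} is printed as $Cne^{-\Omega(m/\log^2m)-cd}$. We read it as the sum $Cn(e^{-\Omega(m/\log^2m)}+e^{-cd})$, which is the form a union bound yields and which Theorem~\ref{thm:ntk} implies. The literal product cannot hold. To see this, fix $d$ and $x$ and let $m\to\infty$. By \eqref{eq:law} and the central limit theorem, $(\nabla f(x),u-\nabla f(x))$ converges in law to a pair of independent $\N(0,I_d/(2d))$ vectors. So the event $\ip{u,\nabla f(x)}<-9\norm u$ has probability bounded away from zero for large $m$, while \eqref{eq:move} holds with probability tending to one. When both occur, $\ip{u,\nabla f^*(x)}<0$ for all weights satisfying \eqref{eq:ball}.
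\end{remark}

\section{Linear Separability of Signed Noises}

Under an $\ell_\infty$ constraint, the one-step attack uses the coordinatewise sign of $r_i$. Zhang et al.\ note that their conditioning argument does not readily extend to this case. The identity \eqref{eq:law} does, because it describes the entire joint law.

\begin{proposition}
At initialization, with probability at least $1-n(e^{-d/18}+2e^{-m/800})$, the vector $-\sign(u)$ separates $\{(\sign(r_i),y_i)\}_{i\in[n]}$.
\end{proposition}

\begin{proof}
By \eqref{eq:noise} we need $\ip{\sign(u),\sign(\nabla f(x_i))}>0$. Fix $i$. By \eqref{eq:law}, we may replace $(u,\nabla f(x_i))$ with $(\sum_ja_jw_j,\sum_j(1-\xi_j)a_jw_j)$. Given $(a,\xi)$, the $d$ pairs of corresponding coordinates are i.i.d.\ centered Gaussian pairs with correlation
\[
\rho=\Big(\sum_j(1-\xi_j)a_j^2\Big/\sum_ja_j^2\Big)^{1/2}.
\]
By Lemma~\ref{lem:chernoff}, $\rho\ge\sqrt{0.4/1.1}>1/2$ outside an event of probability $2e^{-m/800}$. By Sheppard's formula, the product of the signs in each pair then has mean $\frac2\pi\arcsin\rho\ge\frac13$. By Hoeffding's inequality, the sum of these $d$ independent $\pm1$ variables is nonpositive with probability at most $e^{-(d/3)^2/(2d)}=e^{-d/18}$. A union bound over $i$ finishes the proof.
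\end{proof}

\section{Discussion and Conclusion}

The separability theorem of \cite{ZYLH} has a geometric explanation. With high probability, the input gradients at all the data points lie in one ball, centered at $W^\top a$, that does not contain the origin. Training within \eqref{eq:ball} enlarges this ball only slightly. Our arguments use the two-layer structure and the symmetry of the initialization, and we make no claim about deeper networks or about weights that move far from their initial values.

\appendix
\section{Proofs of the Two Lemmas}

\subsection{Proof of Lemma \ref{lem:chernoff}}\label{app:chernoff}

\begin{proof}
Let $\lambda=\pm1/40$. We have $e^t\le1+t+\frac12t^2e^{|t|}$, $\;0\le Y\le G^2$, and $\E[G^4e^{G^2/40}]=3(0.95)^{-5/2}<4$. Hence
\[
\E e^{\lambda Y}\le1+\lambda\E Y+2\lambda^2\le e^{\lambda\E Y+2\lambda^2}.
\]
Markov's inequality for $e^{\lambda k(\bar Y-\E Y)}$ bounds each of the two probabilities by $e^{k(2\lambda^2-0.1|\lambda|)}=e^{-k/800}$.
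\end{proof}

\subsection{Proof of Lemma \ref{lem:flips}}\label{app:flips}

This lemma is used only for the NTK regime.

\begin{proof}
Put $\epsilon=0.01$ and $T=\sqrt{md}\ge d$. Fix a set $S$ of size $k$. The vector $h=Wx$ and the matrix $W\Pi_x$ are jointly Gaussian and uncorrelated, so $h$, $W\Pi_x$ and $a$ are independent. Given $h$, the computation in Step 3 shows that $T^2\norm{\Pi_xV_S}^2$ has the law of $AB$, where $A\sim\chi^2_k$ and $B\sim\chi^2_{d-1}$. Since $\E e^{A/4}=2^{k/2}$ and $\E e^{B/4}\le2^{d/2}$,
\[
\Prob\big(\norm{\Pi_xV_S}>\epsilon\mid h\big)\le\Prob(A>\epsilon^2T/4)+\Prob(B>4T)
\le2^{k/2}e^{-\epsilon^2T/16}+2^{d/2}e^{-T}\le2\cdot2^{k/2}e^{-\epsilon^2T/16}.
\]
For $\lambda>0$ we have $\E e^{-\lambda h_j^2/2}=(1+\lambda)^{-1/2}\le\lambda^{-1/2}$. So by Markov's inequality, $S$ satisfies \eqref{eq:budget} with probability at most $e^{\lambda d/(2m)}\lambda^{-k/2}$. Multiplying the two bounds and summing over all $S\subseteq[m]$, we find that the conclusion fails with probability at most
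\[
2e^{-\epsilon^2T/16}\,e^{\lambda d/(2m)}\big(1+\sqrt{2/\lambda}\big)^m .
\]
Choose $\lambda=m^2/T^{4/3}$, so that $\lambda d/(2m)=T^{2/3}/2$ and $m\sqrt{2/\lambda}=\sqrt2\,T^{2/3}$. The bound is then at most $2\exp(2T^{2/3}-\epsilon^2T/16)\le Ce^{-cT}$.
\end{proof}

\end{document}
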